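# Estimating the Error Distribution Function in Additive Regression: A Computational Curse of Dimensionality under the Noisy XOR Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study additive regression with a fixed number $m\ge2$ of independent uniform covariates and components of Hölder smoothness $s$. The errors are independent of the covariates, have a bounded fourth moment, and have a density that is Hölder with exponent $\xi\le 1$. The smoothness threshold for root-$n$ estimation of the error distribution function, uniformly over this model, is $\min\{1,1/(2\xi)\}$ for every $m$. Under the hardness conjecture for noisy XOR, polynomial-time estimators need $s\ge\min\{m/2,1/(2\xi)\}$. This bound is sharp for $\xi\ge1/m$, and a spectral estimator comes within a factor $3/2$ of it for smaller $\xi$. For $m\ge3$ and $\xi<1/2$ the conjecture therefore implies a statistical–computational gap in fixed dimension.

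## 1. Introduction and Main Results

Suppose we observe $n$ independent copies $(X_i,Y_i)$ of a pair satisfying
$$Y=r(X)+\varepsilon,\qquad r(x)=r_1(x_1)+\dots+r_m(x_m),$$
where $m\ge2$ is fixed, $X$ is uniform on $[0,1]^m$, and $\varepsilon$ is independent of $X$ with distribution function $F$ and density $f$. We ask when some estimator $\hat F$ has the expansion
$$\sup_{t\in\mathbb R}\Big|\hat F(t)-\frac1n\sum_{i=1}^n\mathbf 1[\varepsilon_i\le t]-f(t)\frac1n\sum_{i=1}^n\varepsilon_i\Big|=o_p(n^{-1/2}).\tag{1.1}$$

For an unstructured regression function of smoothness $s$, Müller, Schick and Wefelmeyer (2009) obtain (1.1) when $s>3m/2$ and $f$ is Hölder with exponent $\xi>m/(2s-m)$. Additivity is the usual remedy for such dependence on $m$. It allows $r$ to be estimated at the one-dimensional rate (Stone, 1985), and Müller, Schick and Wefelmeyer (2012) prove expansions of this type in additive models. We show that the remedy works if computing time is ignored. For rough error densities, and under a standard hardness conjecture, the dependence on $m$ returns when the estimator must run in polynomial time.

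Write $s=d_0+\gamma_0$ with $d_0$ an integer and $0<\gamma_0\le1$. Let $\mathscr R$ be the set of additive $r$ whose components lie in the unit ball of the Hölder space $C^{d_0,\gamma_0}[0,1]$. Fix $0<\xi\le1$ and $L\ge4$. Let $\mathscr F$ be the set of densities with mean zero that satisfy
$$\int y^4f(y)\,dy\le L,\qquad f\le L,\qquad |f(x)-f(y)|\le L|x-y|^\xi .$$
Asymptotic statements are uniform over $\mathscr R\times\mathscr F$. The letters $c,C$ denote positive constants, and $\|\cdot\|$ is the supremum norm of a function or the operator norm of a matrix. Three thresholds will appear:
$$s_0=\min\Big\{1,\frac1{2\xi}\Big\},\qquad s_1=\min\Big\{\frac m2,\frac1{2\xi}\Big\},\qquad s_2=\min\Big\{\frac{m(3+2\xi)}{4+4\xi+2m\xi},\frac1{2\xi}\Big\}.$$

A *polynomial-time estimator* is a randomized algorithm that reads the data and $t$ to polynomially many binary digits and returns $\hat F(t)$ in time polynomial in $n$. We describe algorithms in exact arithmetic. Polynomially many digits suffice, because our estimators tolerate polynomially small numerical errors and our reductions compare or round only random variables that are unlikely to lie exponentially close to a threshold.

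The upper bounds rest on estimating $r$ down to the finest scale at which $F$ is visibly curved. Let $\varphi$ be the standard normal density, let $F_b$ be the convolution of $F$ with $N(0,b^2)$, and put
$$q_b(t)=b^2F_b''(t)=E\,\varphi'\Big(\frac{t-\varepsilon}{b}\Big).$$
For a small $\eta>0$ set $\omega=n^{-1/2-\eta}$. Let $b_*$ be the smallest $b\in\{1,1/2,1/4,\dots\}$ with $\|q_b\|\ge\omega$. We check in Section 2 that, for large $n$,
$$c\,\omega^{1/(1+\xi)}\le b_*\le C\omega^{1/2},\qquad \|F-F_{b_*}\|\le C\omega\log n,\tag{1.2}$$
$$\|q_b\|+b\|q_b'\|\le C\omega,\qquad 0<b\le b_*.\tag{1.3}$$

**Lemma 1.** *Let $s>s_0$ and let $\eta$ be small enough. Then there is an estimator $\hat r$, based on $\lfloor n/2\rfloor$ observations, such that*
$$P\big(\sup(\hat r-r)-\inf(\hat r-r)\le Cb_*\big)\to1 .$$
*If $s>s_2$, such an estimator can be computed in polynomial time.*

**Theorem 1.** *If $s>s_0$, some estimator satisfies (1.1) uniformly over $\mathscr R\times\mathscr F$. If $s>s_2$, some polynomial-time estimator does.*

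*Proof.* Split the sample into halves. On each half, form residuals with the estimator $\hat r$ from the other half and center them at their average. Let $\hat F$ be the empirical distribution function of all centered residuals.

Consider one half and condition on the other. Put $U=\hat r-r-\int(\hat r-r)$. We may assume $\|U\|\le Cb_*$. Since $EU(X)=0$, Taylor's formula, (1.2) and (1.3) give
$$\sup_t|EF(t+U(X))-F(t)|\le2\|F-F_{b_*}\|+Cb_*^2\|F_{b_*}''\|\le C\omega\log n=o(n^{-1/2}).$$
The events $\{\varepsilon-U(X)\le t\}$ and $\{\varepsilon\le t\}$ differ with probability $O(b_*)=O(n^{-1/4})$. Apply Bernstein's inequality at the quantiles of order $1/n,2/n,\dots$ of both variables, and use monotonicity between these points. It follows that the empirical distribution functions of the $\varepsilon_i-U(X_i)$ and of the $\varepsilon_i$ differ uniformly by $o_p(n^{-1/2})$.

Centering shifts the argument by $\bar\varepsilon+O_p(b_*n^{-1/2})$, where $\bar\varepsilon$ is the average error in this half. Asymptotic equicontinuity of the empirical process and uniform continuity of $f$ turn this shift into the term $f(t)\bar\varepsilon$. Averaging the two halves gives (1.1). □

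Our main result is a converse for polynomial-time estimators. In the *noisy XOR problem* of order $K$, a vector $y$ is drawn uniformly from $\{0,1\}^V$. Given $y$, one observes $M$ independent clauses $(S,\sigma)$. Here $S$ is a uniform $K$-subset of $\{1,\dots,V\}$, and $\sigma$ is a sign with
$$E(\sigma\mid S,y)=a\,(-1)^{\sum_{v\in S}y_v}.$$
The number $a$ is called the bias.

**Conjecture X.** *Fix $K\ge3$ and $\eta>0$. Let $M$ and $a\in(0,1/2]$ be computable in time polynomial in $V$, with $M$ polynomially bounded and $Ma^2\le V^{K/2-\eta}$. Then no randomized polynomial-time test distinguishes bias $a$ from bias $0$ with error probabilities tending to zero.*

**Theorem 2.** *In each of the following cases there is an $\eta>0$ such that no estimator of the stated kind satisfies*
$$\sup_{\mathscr R\times\mathscr F}P\big(\|\hat F-F\|>n^{-1/2+\eta}\big)\to0.\tag{1.4}$$

*(a) $s<s_0$, and the estimator is arbitrary.*

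*(b) Conjecture X holds, $s<s_1$, and the estimator runs in polynomial time.*

*(c) Conjecture X holds for the constant bias $a=1/2$, $s<\min\{m/(2+2\xi),1/(2\xi)\}$, and the estimator runs in polynomial time.*

**Remark 1.** We have $s_1=s_2$ exactly when $\xi\ge1/m$, and $m/2=s_1<s_2<3m/4$ otherwise. The two theorems thus give the following thresholds for $s$.

| Error density | All estimators | Polynomial time, under Conjecture X |
|---|---|---|
| $1/2\le\xi\le1$ | $1/(2\xi)$ | $1/(2\xi)$ |
| $1/m\le\xi<1/2$ | $1$ | $1/(2\xi)$ |
| $0<\xi<1/m$ | $1$ | between $m/2$ and $s_2<3m/4$ |

For five covariates and $\xi=1/5$, the two thresholds are $1$ and $5/2$. Part (c) already yields a gap whenever $m\ge3$ and $\xi<1/2$. For $s>1/(2\xi)$ our $\hat r$ is an ordinary kernel smoother. Under the conjecture, this condition can be weakened in polynomial time if and only if $\xi<1/m$.

**Remark 2.** For constant bias, Conjecture X is the usual assumption on sparse parities with noise, which goes back to Feige (2002) and Alekhnovich (2003). Evidence for the exponent $K/2$ is given by Feldman, Perkins and Vempala (2018) and by Kothari, Mori, O'Donnell and Witmer (2017). For small bias and many clauses, the problem is a discrete form of the tensor principal component problem of Richard and Montanari (2014), and $Ma^2\approx V^{K/2}$ is its conjectured threshold. We use the conjecture for one large fixed $K$, depending on $m$, $s$ and $\xi$.

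**Remark 3.** Irregular errors are known to help in estimating $r$ when the irregularity lies at an endpoint of the support; see Müller and Wefelmeyer (2010) and Drees, Neumeyer and Selk (2019). In Lemma 1 its location, scale and shape are unknown. The spectral step adapts tensor unfolding (Richard and Montanari, 2014; Montanari and Sun, 2018).

Oscillating densities serve as hard instances in Bruna, Regev, Song and Tang (2021). Computational barriers for linear regression with irregular errors are studied by Diakonikolas, Gao, Kane, Lafferty and Pensia (2025) and by Compton and Schramm (2026). Those barriers require a growing dimension. In Theorem 2 three covariates suffice, and the hard combinatorial problem is encoded in the local values of smooth functions.

**Remark 4.** The proof of Theorem 1 also runs with $\xi=0$. It then gives (1.1) at every uniformly continuous $f$ with mean zero and finite fourth moment if $s>1$, and does so in polynomial time if $s>3m/4$. We do not treat unknown covariate densities or equality in the thresholds, and our estimators use $s$ and $\xi$. The exact polynomial-time threshold for $\xi<1/m$ remains open.

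## 2. Proof of Lemma 1

We first verify (1.2) and (1.3). From
$$q_b(t)=b\int\varphi'(u)\big(f(t-bu)-f(t)\big)\,du$$
we get $\|q_b\|\le Cb^{1+\xi}$. The function $\|q_b\|/b^2=\|F_b''\|$ is nonincreasing in $b$. Moreover $\|q_1\|\ge c$, because a density with bounded variance cannot have an arbitrarily small Lipschitz constant. These facts give the bounds on $b_*$, and also $\|q_b\|\le4\omega$ for $b\le b_*$.

Writing $F_b$ as a Gaussian convolution of $F_{b/2}$ gives $b\|q_b'\|\le C\|q_{b/2}\|$, and (1.3) follows. Finally, the heat equation $\partial_bF_b=q_b/b$ yields
$$\|F-F_{b_*}\|\le\int_0^{b_*}\min(Cb,4\omega)\,\frac{db}b\le C\omega\log n .$$

Divide the observations into a bounded number of blocks of size $n'\asymp n$. Each step below uses new blocks and is analyzed conditionally on the earlier ones.

**A pilot estimator.** Let $c_n=(\log n/n)^{1/(2s+1)}$. Choose a twice continuously differentiable, piecewise polynomial kernel $w_0$ with support $[0,1]$, integral one, and vanishing moments of orders $1,\dots,\lceil s\rceil$. The conditional mean of $Y$ given the $j$th covariate is $r_j$ plus a constant. Estimate it at $x$ by
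$$\frac1{n'c_n}\sum_iY_i\,w_0\Big(\pm\frac{X_{ij}-x}{c_n}\Big),$$
with the plus sign for $x\le2/3$ and the minus sign for $x\ge1/3$. Join the two versions by a fixed smooth partition of unity.

The bias is $O(c_n^s)$. Since $s>1/2$, truncation at $n^{1/4}\log n$ and Bernstein's inequality on a grid bound the stochastic error uniformly by $O_p(c_n^s)$, as in Corollary 1 of Müller, Schick and Wefelmeyer (2009). For $s>1$ the same argument bounds the error of the derivative by $O_p(c_n^{s-1})$.

Let $\tilde r$ be the sum of these $m$ estimators minus $(m-1)\bar Y$. With probability tending to one, $W=r-\tilde r$ is additive with components satisfying
$$\|W_j\|\le\rho:=c_n^s\log n\qquad\text{and, if } s>1,\qquad\|W_j'\|\le\theta:=c_n^{s-1}\log n .$$
If $s>1/(2\xi)$, then $s/(2s+1)>1/(2+2\xi)$. In this case $\rho\le b_*$ for small $\eta$, and $\hat r=\tilde r$ proves the lemma.

In all remaining cases $s>1$. Take $\eta<1/20$ so small that $\theta\le n^{-6\eta}$. Subtract $\tilde r(X)$ from the response, so that from now on $Y=W(X)+\varepsilon$.

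**From a list of candidates to an estimator.** For each dyadic $b\in[\omega/\log n,1]$ put
$$\delta=bn^{-\eta},\qquad N=\lceil\theta/\delta\rceil,\qquad\mathscr G=\delta\mathbb Z\cap[-n^2,n^2],\qquad\kappa=\omega/\log^2n .$$
Divide $[0,1]$ into equal intervals $I_1,\dots,I_N$ with midpoints $x_1,\dots,x_N$. For $b\le b_*$ we have $Nb\le2n^{-5\eta}$, and hence
$$\Big(\frac{Nb\log n}n\Big)^{1/2}+\frac{N\log n}n+\frac{\omega\delta}b=o(\kappa).\tag{2.1}$$

Suppose that for each $b$ we have a nonempty list $\mathscr H_b$ of additive functions, with components bounded by $n$ and with $\log|\mathscr H_b|\le CN\log n$. Suppose also that, with probability tending to one,
$$\max_{h\in\mathscr H_{b_*}}\ \sup_t\big|E\,q_{b_*}(t+h(X)-W(X))\big|\ge4\kappa.\tag{2.2}$$
We construct $\hat r$ in time polynomial in $n$ and in the lengths of the lists.

For each $b$, choose $\hat h\in\mathscr H_b$ to maximize
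$$\max_{t\in\mathscr G}\Big|\frac1{n'}\sum_i\varphi'\Big(\frac{t+h(X_i)-Y_i}b\Big)\Big|.$$
The summands are bounded and have variance $O(b)$. Their mean is $E\,q_b(t+h(X)-W(X))$, which is $O(n^{-4})$ for $|t|\ge(m+2)n$. Bernstein's inequality, (1.3), (2.1) and (2.2) show that, for $b=b_*$ and with probability tending to one,
$$\sup_t\big|E\,q_b(t+\hat h(X)-W(X))\big|\ge3\kappa.\tag{2.3}$$

Now fix $b$ and $j$. A subscript $-j$ denotes the sum of all components but the $j$th. From a new block compute
$$P_k(t)=\frac N{n'}\sum_i\mathbf 1[X_{ij}\in I_k]\,\varphi\Big(\frac{t+\hat h_{-j}(X_i)-Y_i}b\Big),$$
and define $Q_k(t)$ in the same way with $\varphi'$ in place of $\varphi$. Put
$$p(t)=E\,\varphi\Big(\frac{t+\hat h_{-j}(X)-W_{-j}(X)-\varepsilon}b\Big),\qquad q=bp'.$$
For $b\le b_*$, both $p$ and $q$ are Lipschitz with constant $C\omega/b$, by (1.3). Independence of the covariates, Bernstein's inequality and (2.1) give
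$$P_k(t)=p(t-W_j(x_k))+o_p(\kappa),\qquad Q_k(t)=q(t-W_j(x_k))+o_p(\kappa),\tag{2.4}$$
uniformly in $b\le b_*$, $j$, $k$ and $t\in\mathscr G$.

Call $t_1,\dots,t_N\in\mathscr G$ a *track* if, for all $k$,
$$|t_{k+1}-t_k|\le2\delta,\qquad|P_k(t_k)-P_1(t_1)|\le\kappa,\qquad|Q_k(t_k)|\ge2\kappa.$$
For each $t_1$, finding a track is a path search in a graph of polynomial size. Take the smallest $b$ for which every $j$ has a track. Let $\hat W_j$ equal $t_k$ on $I_k$, and set $\hat r(x)=\tilde r(x)+\sum_j\hat W_j(x_j)$. If there is no such $b$, set $\hat r=\tilde r$.

With probability tending to one, tracks exist at $b=b_*$. Indeed, the expectation in (2.3) is an average of translates of $q$, so $|q(t_0)|\ge3\kappa$ for some $t_0=O(n)$. By (2.4), the grid points nearest to $t_0+W_j(x_k)$ form a track. The selected $b$ is therefore at most $b_*$.

Next consider any track at any $b\le b_*$, and put $v_k=t_k-W_j(x_k)$. Consecutive $v_k$ differ by at most $3\delta$. By (2.4) and the Lipschitz bound, $|q|\ge\kappa$ on the whole interval spanned by the $v_k$. Thus $p$ is monotone there, with $|p'|\ge\kappa/b$. But (2.4) also shows that the values $p(v_k)$ differ by at most $3\kappa$. The interval therefore has length at most $3b$, and $\hat W_j-W_j$ oscillates by at most $4b_*$.

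It remains to find lists that satisfy (2.2).

**An exhaustive list.** Let $\mathscr H_b$ contain all additive functions whose components are constant on each $I_k$, with values in $\delta\mathbb Z\cap[-1,1]$. One of them is within $m\delta$ of $W$. By (1.3), the left-hand side of (2.2) is at least $\omega-C\omega n^{-\eta}$. This proves the first assertion of the lemma.

**A list of polynomial length.** Let $s_2<s\le1/(2\xi)$. Then $\xi<1/m$, so $s>m/2\ge1$, and the inequality $s>s_2$ is equivalent to
$$\frac s{2s+1}>\frac m2\Big(\frac1{2+2\xi}-\frac{s-1}{2s+1}\Big).$$
Put $\ell=\rho n^\eta$. For $b=b_*$ and small $\eta$, the last display, (1.2) and $\ell\ge n^{-1/2}$ give
$$\ell N^{m/2}\le n^{-5\eta},\qquad N^m\le n^{1-10\eta}.\tag{2.5}$$

Let $J=\lceil1/\eta\rceil$ and
$$v(x)=1-\big(1-x^{-2}\sin^2x\big)^J.$$
Then $0\le v(x)\le\min(1,Jx^{-2})$ and $1-v(x)\le x^{2J}$, and $v$ has spectrum in $[-2J,2J]$.

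For all $\lambda\in[1,n]$ and $t\in[-n,n]$ that are multiples of $1/n$, apply the algorithm of Proposition 1 in Section 4 to the variables
$$Z_i=e^{\mathrm i\lambda Y_i}\,v\big((Y_i-t)/\ell\big)$$
and to the indices of the intervals that contain the coordinates of $X_i$. It returns complex numbers $\tilde u_j(k)$ of modulus one. Choose their arguments successively in $k$, starting in $[-\pi,\pi]$ and with increments in $[-\pi,\pi]$, and divide by $\lambda$. This defines step functions $h_j$, and so an additive function $h$. Let $\mathscr H_b$ consist of these functions and the zero function.

To verify (2.2), let $b=b_*$. We use the classical inequality $\|g'\|\le\Lambda\|g\|$ for bounded $g$ with spectrum in $[-\Lambda,\Lambda]$.

Let $\tau$ be smooth and even, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Put $\lambda_l=2^l/(\rho\log n)$. Let $\psi_0$ have Fourier transform $\tau(\lambda/\lambda_0)$, and for $l\ge1$ let $\psi_l$ have Fourier transform $\tau(\lambda/\lambda_l)-\tau(2\lambda/\lambda_l)$. The $L_1$-norms of the $\psi_l$ are bounded, and $q_b=\sum_lq_b*\psi_l$.

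The Fourier transform of $q_b$ is bounded by $b^2|\lambda|e^{-b^2\lambda^2/2}$. So the terms with $l\ge1$ and $\lambda_l>(\log n)/b$ contribute $O(1/n)$, and one of the other $O(\log n)$ terms satisfies
$$\|q_b*\psi_l\|\ge c\,\omega/\log n.\tag{2.6}$$
Fix this $l$. If $h-W$ has oscillation $o(1/\lambda_l)$, the derivative inequality gives
$$C\sup_t\big|E\,q_b(t+h(X)-W(X))\big|\ge\sup_t\big|E\,(q_b*\psi_l)(t+h(X)-W(X))\big|\ge\tfrac12\|q_b*\psi_l\|,$$
and (2.2) follows. For $l=0$ the zero function has this property.

Let $l\ge1$. Then $q_b*\psi_l(t)=E\,\Psi(t-\varepsilon)$ with $\Psi=\varphi'(\cdot/b)*\psi_l$. The Fourier transform of $\Psi(\cdot/\lambda_l)$ is
$$u\mapsto\mathrm i\,(b\lambda_l)^2u\,e^{-(b\lambda_l)^2u^2/2}\big(\tau(u)-\tau(2u)\big).$$
It is supported in $1/2\le|u|\le2$, and each of its derivatives is bounded uniformly in $b\lambda_l$. Hence the Fourier transform of $\Psi$ has bounded $L_1$-norm, and
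$$|\Psi(x)(1-v(x/\ell))|\le C(\lambda_l\ell)^{-2J}\le1/n .$$

Define
$$g_\lambda(t)=E\big[e^{\mathrm i\lambda\varepsilon}v((\varepsilon-t)/\ell)\big].$$
Insert the factor $v((\varepsilon-t)/\ell)$ into $E\,\Psi(t-\varepsilon)$ and apply Fourier inversion to $\Psi$. By (2.6), $\|g_\lambda\|\ge c\omega/\log n$ for some $\lambda\in[\lambda_l/2,2\lambda_l]$.

Now $g_\lambda(t)$ is Lipschitz in $\lambda$ with constant $E|\varepsilon|$, is $O(t^{-2})$ for $|t|\ge1$, and satisfies $\|g_\lambda'\|\le2J\|g_\lambda\|/\ell$. So there are grid values $\lambda\asymp\lambda_l$ and $t$ for which $\gamma=g_\lambda(t)$ satisfies
$$|\gamma|\ge\|g_\lambda\|/2\ge c\,\omega/\log n .$$
For these values $|Z|\le1$ and $E(|Z|^2\mid X)\le C\ell$. Since $\rho/\ell\to0$ and $\lambda\delta\to0$, for $X\in I_{k_1}\times\dots\times I_{k_m}$ we have
$$E(Z\mid X)=e^{\mathrm i\lambda W(X)}g_\lambda(t-W(X))=\gamma\Big(\prod_{j=1}^me^{\mathrm i\lambda W_j(x_{k_j})}+o(1)\Big).$$

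By (2.5) and $|\gamma|^2\ge n^{-1-3\eta}$, Proposition 1 applies. It recovers $\lambda W_j(x_k)$ modulo $2\pi$, up to a constant and a uniform error $o_p(1)$. Consecutive values of $\lambda W_j(x_k)$ differ by $o(1)$, so our choice of arguments removes the ambiguity modulo $2\pi$. The resulting $h-W$ has oscillation $o_p(1/\lambda_l)$, which proves (2.2). □

## 3. Proof of Theorem 2

We define an intermediate testing problem and transform it into a regression sample. We then show that the testing problem is impossible in case (a) and contains noisy XOR in cases (b) and (c). Notation introduced in Section 2 is no longer in force.

The components constructed below have Hölder norms tending to zero, and $\mathscr F$ shrinks as $\xi$ grows. We may therefore increase $s$ and $\xi$. So assume that they are rational, and that $s$ is close enough to its bound for $s(1+\xi)>3/4$. For a small rational $\eta>0$ define
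$$b^{1+\xi}=n^{-1/2+2\eta},\qquad a=b^\xi,\qquad\ell=bn^\eta,$$
$$D=\lfloor(bn^{2\eta})^{-1/s}\rfloor,\qquad J=\lceil2/\eta\rceil,\qquad M_0=\lceil n\ell\log n\rceil .$$
Since $s<1/(2\xi)$ in all three cases, for small $\eta$ we have
$$D\le n^{2/3},\qquad n\ell^2/D\to0,\qquad M_0a^2=O(b^{-1}n^{5\eta}\log n).\tag{3.1}$$

**Two error densities.** Let
$$w(y)=\Big(\frac{\sin(y/\ell)}{y/\ell}\Big)^2\sin(y/b).$$
For $a'\in\{0,a\}$, let $f^{a'}$ be the density of $e+b\chi$, where $e$ is standard normal and $\chi$ is a sign with $E(\chi\mid e)=c_0a'w(e)$. Explicitly,
$$f^{a'}(y)=\tfrac12\sum_\pm\varphi(y\mp b)\big(1\pm c_0a'w(y\mp b)\big).$$
The mean is zero because $w$ is odd, and $aw$ has a bounded Hölder constant of order $\xi$. So both densities lie in $\mathscr F$ for a small constant $c_0$ and large $n$. Their distribution functions satisfy
$$F^0(b)-F^a(b)=\frac{c_0a}2\int_0^{2b}\varphi w\ \ge\ cab=cn^{-1/2+2\eta}.\tag{3.2}$$

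**The intermediate problem.** Let $\zeta_{jk}$, for $1\le j\le m$ and $0\le k\le D$, be independent and uniform on $\{0,1\}^J$. If $Dx_j\in[k_j-1,k_j)$ for all $j$, we say that $x$ lies in the cell $(k_1,\dots,k_m)$, and we write
$$\zeta(x)=(\zeta_{j,k_j-1},\zeta_{j,k_j})_{j\le m}.$$
Let $\mathscr A=(\{0,1\}^{2J}\setminus\{0\})^m$. In the experiment $\mathscr E(a')$ one observes $M_0$ triples $(X,\alpha,\sigma)$, independent given $\zeta$. The pair $(X,\alpha)$ is uniform on $[0,1]^m\times\mathscr A$, and $\sigma$ is a sign with conditional mean $a'(-1)^{\alpha\cdot\zeta(X)}$.

**Lemma 2.** *There is a randomized polynomial-time map with the following property. For each $a'\in\{0,a\}$, it takes $\mathscr E(a')$ to within $o(1)$, in total variation, of a mixture over $r\in\mathscr R$ of regression samples of size $n$ with error density $f^{a'}$.*

*Proof.* Let $B$ be a piecewise polynomial with $\lceil s\rceil$ continuous derivatives and values in $[0,1]$, equal to one on $[-1/2,1/2]$ and to zero outside $(-1,1)$. Put
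$$r_\beta(x)=\sum_{j=1}^m\sum_{k=0}^D\beta_{jk}B(Dx_j-k),\qquad z(\zeta)_{jk}=\frac{\pi b}2\sum_{l=1}^J(-1)^{\zeta_{jkl}} .$$
For fixed $u$ and $x$, expand in characters of $\zeta(x)$:
$$w(u-r_{z(\zeta)}(x))=\sum_\alpha\hat w(\alpha;u,x)(-1)^{\alpha\cdot\zeta(x)} .$$
We claim that
$$\hat w(\alpha;u,x)=O(n^{-2}),\qquad\alpha\notin\mathscr A.\tag{3.3}$$

The function $w$ is a superposition, of total mass at most one, of exponentials $e^{\mathrm i\lambda y}$ with $\big||\lambda|-1/b\big|\le2/\ell$. For each exponential the coefficient factorizes over $j$. If $\alpha_j=0$, the $j$th factor is
$$\prod_k\cos^J\big(\pi b\lambda B(Dx_j-k)/2\big).$$
Some $B(Dx_j-k)$ equals one, so this factor has modulus at most $(\pi b/\ell)^J=O(n^{-2})$. This proves (3.3).

We now describe the map. On the exceptional events below, whose probabilities tend to zero, its output is arbitrary.

*Step 1: a Gaussian sample.* Draw independent standard normal $e_1',\dots,e_n'$. Call $i$ *active* with probability $p_i=1/(1+(e_i'/\ell)^2)$. There are $O_p(n\ell)=o_p(M_0)$ active indices. Give each of them a new triple $(X_i,\alpha_i,\sigma_i)$, and draw $X_i$ uniformly for the other indices. Draw $\beta'\sim N(0,\ell^2I)$ and set
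$$Y_i^\circ=r_{\beta'}(X_i)+e_i'.$$
Write $\mathbf X$, $\mathbf Y^\circ$, $\mathbf e'$ for the full vectors. Then $\mathbf X$, $\beta'$ and $\mathbf e'$ are independent.

*Step 2: exchanging part of the coefficients.* Let $\mathbf B$ be the design matrix of this linear model. Its row sums are at most $2m$. With probability tending to one, its column sums are at most $Cn/D$, and then $\ell^2\|\mathbf B\|^2\le1$ by (3.1). Given $(\mathbf X,\mathbf Y^\circ)$, the vector $\beta'$ is normal with covariance
$$(\ell^{-2}I+\mathbf B^\top\mathbf B)^{-1}\ge\ell^2I/2 .$$
Hence $\beta'=G+H$, where $G\sim N(0,\ell^2I/2)$ is independent of $(\mathbf X,\mathbf Y^\circ,H)$. Draw $G$ from its Gaussian conditional law given $(\mathbf X,\mathbf Y^\circ,\beta')$.

Let $g_0$ be the density of Proposition 2 in Section 4 for the variable $z(\zeta)_{jk}$. Draw the $\zeta'_{jk}\in\{0,1\}^J$ independently, with probabilities proportional to $g_0(G_{jk}-z(\zeta')_{jk})$, and put
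$$\gamma=\beta'-z(\zeta').$$
If each $G_{jk}$ had density $Eg_0(\cdot-z(\zeta)_{jk})$, then $\zeta'$ would be uniform and independent of $G-z(\zeta')$. By Proposition 2, up to an error $O(D/n^2)$ in total variation, $\zeta'$ is therefore uniform and independent of $(\mathbf X,\mathbf Y^\circ,\gamma)$.

The unknown $\zeta$ has this property exactly, because the signs $\sigma_i$ have not yet been used. For the analysis only, define
$$\beta=\gamma+z(\zeta),\qquad e_i=Y_i^\circ-r_\beta(X_i).$$
Replacing $\zeta$ by $\zeta'$ in these definitions gives $\beta'$ and $e_i'$. Hence
$$(\mathbf X,\beta,\mathbf e)\ \text{ and }\ (\mathbf X,\beta',\mathbf e')\ \text{ are within } o(1)\text{ in total variation.}\tag{3.4}$$

*Step 3: inserting the signs.* Put $U_i=Y_i^\circ-r_\gamma(X_i)$. For inactive $i$, let $\chi_i$ be a fair sign. For active $i$, let $\chi_i$ be $\sigma_i$ times a newly drawn sign with mean
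$$c_0|\mathscr A|\,\hat w(\alpha_i;U_i,X_i)/p_i .$$
Every argument of $w$ that enters this coefficient is within $Cb$ of $e_i'$. Thus $|\hat w(\alpha_i;U_i,X_i)|\le Cp_i$, and the mean lies in $[-1,1]$ for small $c_0$. The map outputs $X_i$ and
$$Y_i=Y_i^\circ+b\chi_i=r_\beta(X_i)+e_i+b\chi_i .$$

For the analysis we may assume an unlimited supply of triples. Given $(\mathbf X,\mathbf e',\beta',\zeta',\zeta)$, the $\chi_i$ are then independent. By (3.3), their means are
$$c_0a'\sum_{\alpha\in\mathscr A}\hat w(\alpha;U_i,X_i)(-1)^{\alpha\cdot\zeta(X_i)}=c_0a'w(e_i)+O(n^{-2}).$$
Dropping the remainders costs $O(1/n)$ in total variation. By (3.4), the output is within $o(1)$ of a regression sample with error density $f^{a'}$ and independent $\beta\sim N(0,\ell^2I)$.

Finally, with probability tending to one, the components of $r_\beta$ have Hölder norms at most $C\ell D^s\log n\le Cn^{-\eta}\log n$. So $r_\beta\in\mathscr R$. □

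Suppose now that $\hat F$ satisfies (1.4). Apply the map of Lemma 2 and reject when
$$|\hat F(b)-F^0(b)|>n^{-1/2+\eta}.$$
By (3.2), this is a consistent test of $\mathscr E(0)$ against $\mathscr E(a)$. It runs in polynomial time if $\hat F$ does. We derive a contradiction in each case.

**Case (a).** Under $\mathscr E(0)$, the likelihood ratio has second moment $E(1+a^2O_1\cdots O_m)^{M_0}$, where
$$O_j=\frac1{D(4^J-1)}\sum_{k=1}^D\sum_{\alpha_j\ne0}(-1)^{\alpha_j\cdot(\zeta_{j,k-1},\zeta_{jk})}.$$
Here we used that the sum modulo 2 of two independent copies of $\zeta$ is again uniform. The inner sums are bounded and centered. They are independent for even $k$, and also for odd $k$. Hoeffding's inequality gives $P(|O_j|>t)\le4e^{-cDt^2}$.

Since $m\ge2$ and $|O_j|\le1$, the second moment is at most
$$E\exp\big(M_0a^2(O_1^2+O_2^2)/2\big).$$
For $s<1$ and small $\eta$, (3.1) gives $M_0a^2=o(D)$, so this tends to one. The total variation distance between the experiments tends to zero, and no consistent test exists.

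**Case (b).** We generate $\mathscr E(a')$ from noisy XOR with bias $a'$. Because the regression function is smooth, neighboring cells share bits, so the required parities are linearly dependent. We encode $\zeta$ so that each of them is a parity of the same number of XOR variables.

Let $P=4^J$, $d=P/2$ and $K=md$. Given $V$, put $N=\lfloor V/(mP)\rfloor$, and let $n$ be the largest integer for which $D\le N^d$. For large $V$, this $n$ is polynomial in $V$, $V\le n$, and $D\ge cN^d$.

Fix $mP$ disjoint groups of $N$ variables, labeled by $j\le m$ and by a residue modulo $P$. For $-P\le t\le D$, draw $\iota(j,t)$ independently and uniformly from the group $(j,\,t\bmod P)$.

An Euler circuit of the complete directed graph with loops on $\{0,1\}^J$ gives a de Bruijn sequence $\nu_0,\dots,\nu_P$ with $\nu_0=\nu_P=0$. In it, every ordered pair occurs exactly once as $(\nu_{l-1},\nu_l)$, $1\le l\le P$. Set $\nu_l=0$ for all other $l$. Draw a uniform array $\zeta^\circ$, and define, modulo 2,
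$$\zeta_{jk}=\zeta^\circ_{jk}+\sum_t\nu_{k-t}\,y_{\iota(j,t)} .$$
Then $\zeta$ is uniform.

For $\alpha_j\neq0$, the variable $y_{\iota(j,t)}$ enters $\alpha_j\cdot(\zeta_{j,k-1},\zeta_{jk})$ with coefficient $\alpha_j\cdot(\nu_{k-t-1},\nu_{k-t})$. This coefficient is one for exactly $d$ values of $t$. They all lie in $\{k-P,\dots,k-1\}$, so they select distinct variables. Consequently each cell and each $\alpha\in\mathscr A$ determine a $K$-set $S$ such that, for $x$ in the cell,
$$\alpha\cdot\zeta(x)=\alpha\cdot\zeta^\circ(x)+\sum_{v\in S}y_v\pmod 2.\tag{3.5}$$

No set arises too often. Fix $j$, $\alpha_j$, a residue class of $k$ modulo $P$, and a $d$-set of variables. The events that the different $k$ in this class produce the given set are independent, and each has probability at most $N^{-d}\le1/D$. The probability that more than $\log n$ of them occur is at most $1/\lceil\log n\rceil!$. A union bound shows that, with probability tending to one, every $K$-set comes from at most
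$$\Lambda=(P^2\log n)^m$$
pairs of a cell and an $\alpha$.

Accept a clause $(S,\sigma)$ with probability equal to its number of such pairs divided by $\Lambda$. If it is accepted, choose one of the pairs uniformly, draw $X$ uniformly in the cell, and output
$$\big(X,\ \alpha,\ \sigma(-1)^{\alpha\cdot\zeta^\circ(X)}\big).$$
Every pair is equally likely to be output. By (3.5), the accepted triples have exactly the law required in $\mathscr E(a')$.

The acceptance probability is
$$\frac{D^m|\mathscr A|}{\Lambda\binom VK}\ge\frac c\Lambda .$$
So $M=\lceil M_0\Lambda\log n\rceil$ clauses yield $M_0$ triples with probability tending to one. For $s<m/2$ and small $\eta$, (3.1) gives
$$Ma^2\le b^{-1}n^{6\eta}\le D^{m/2}n^{-\eta}\le V^{K/2-\eta}.$$
A consistent polynomial-time test thus contradicts Conjecture X.

**Case (c).** To simulate a clause of bias $a$, use a clause of bias $1/2$ with probability $2a$, and otherwise draw a clause of bias $0$. This procedure preserves bias $0$. With probability tending to one, it needs at most $4aM\le n^{1/2+4\eta}$ input clauses. For $s<m/(2+2\xi)$ and small $\eta$, this number is at most $D^{m/2}n^{-\eta}\le V^{K/2-\eta}$. The construction of case (b) now contradicts the conjecture for bias $1/2$. □

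## 4. Auxiliary results

**Proposition 1.** *Let $m\ge2$ and $N\le n$. Suppose we observe $3n'\asymp n$ independent copies of $(T,Z)$, where $T$ is uniform on $\{1,\dots,N\}^m$ and $Z$ is complex with $|Z|\le1$. Suppose that, uniformly in $T$,*
$$E(|Z|^2\mid T)\le C\ell,\qquad E(Z\mid T)=\gamma\big(u_1(T_1)\cdots u_m(T_m)+o(1)\big),$$
*where $|u_j(k)|=1$, and that, for some fixed $\eta>0$,*
$$\ell N^{m/2}/n+N^m/n^2\le n^{-\eta}|\gamma|^2.\tag{4.1}$$
*Then a polynomial-time algorithm, which does not use $\gamma$, returns numbers $\tilde u_j(k)$ of modulus one such that*
$$\max_k|\tilde u_j(k)-e^{\mathrm i\vartheta_j}u_j(k)|=o_p(1)$$
*for some real $\vartheta_1,\dots,\vartheta_m$.*

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $S_i$ be independent centered $d_1\times d_2$ matrices with $\|S_i\|\le R_0$, and let $\sum ES_iS_i^*$ and $\sum ES_i^*S_i$ have norms at most $\sigma_0^2$. Then
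$$P\Big(\Big\|\sum S_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2\sigma_0^2+2R_0t/3}\Big).$$
Write $\lesssim$ for bounds that hold up to powers of $\log n$ with probability tending to one. Put $R=N^{m/2}/n$ and $\varsigma=(\ell N/n)^{1/2}$. By (4.1), $R^2$ and $\varsigma^2$ are at most $n^{-\eta}|\gamma|^2$.

Fix $j$. For an observation $(T,Z)$, form the $N\times N^{m-1}$ matrix whose only nonzero entry is $N^{m/2}Z$, in row $T_j$ and in the column given by the other indices. Let $A$ be its mean. Let $\hat A$ and $\hat A'$ be its averages over the first and second thirds of the sample. With the unit vector $u=u_j/\sqrt N$ we have
$$\|AA^*-|\gamma|^2uu^*\|=o(|\gamma|^2).$$

Apply the matrix inequality to $\hat A'$ and to each of its columns. If $\mu$ denotes the largest Euclidean norm of a column, then
$$\|\hat A'\|\lesssim|\gamma|+(\ell N^{m-1}/n)^{1/2}+R,\qquad\mu\lesssim|\gamma|+\varsigma+R.$$
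Given $\hat A'$, the matrix $(\hat A-A)\hat A'^*$ is a sum of independent centered terms of norm at most $CR\mu$. Its two variance matrices are bounded by
$$C(\ell/n)\operatorname{tr}(\hat A'\hat A'^*)\,I\qquad\text{and}\qquad C(\ell N/n)\hat A'\hat A'^* .$$
Both have norm at most $C\varsigma^2\|\hat A'\|^2$. Therefore
$$\|(\hat A-A)\hat A'^*\|\lesssim(\varsigma+R)|\gamma|+\ell N^{m/2}/n+\varsigma R+R^2 .$$
In the same way $\|A(\hat A'-A)^*\|\lesssim(\varsigma+R)|\gamma|$. By (4.1),
$$\|\hat A\hat A'^*-|\gamma|^2uu^*\|=o_p(|\gamma|^2).$$

A leading left singular vector of $\hat A\hat A'^*$ is thus within $o_p(1)$ of $u$, up to a factor of modulus one. Rescale each of its entries to modulus one and call the result $\hat u_j$. Since $|z/|z|-z'|\le2|z-z'|$ when $|z'|=1$, the mean squared distance between $\hat u_j$ and a rotation of $u_j$ is $o_p(1)$.

Now average
$$N\,\mathbf 1[T_j=k]\,Z\prod_{l\ne j}\overline{\hat u_l(T_l)}$$
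over the last third of the sample. The conditional mean is $|\gamma|(e^{\mathrm i\vartheta_j}u_j(k)+o_p(1))$, uniformly in $k$. By Bernstein's inequality, the deviations from these means are $\lesssim\varsigma+N/n\le\varsigma+R$, and hence $o_p(|\gamma|)$. Rescaling the averages to modulus one gives $\tilde u_j(k)$. □

**Proposition 2.** *Let $\ell=bn^\eta$, let $g$ be the $N(0,\ell^2/2)$ density, and let $z$ be a random variable with a bounded number of values and $|z|\le Cb$. Then there is a density $g_0$, given explicitly up to normalization, such that*
$$\int|Eg_0(x-z)-g(x)|\,dx=O(n^{-2}).$$

*Proof.* Put $\Delta h=h-Eh(\cdot-z)$, $J=\lceil2/\eta\rceil$ and $g_1=\sum_{l=0}^{J-1}\Delta^lg$. Then
$$\int g_1=1,\qquad Eg_1(\cdot-z)=g-\Delta^Jg .$$
For $l\le J$ we have
$$|\Delta^lg(x)|\le Cb^l\sup_{|y-x|\le Cb}|g^{(l)}(y)|,\qquad|g^{(l)}(y)|\le C\ell^{-l}(1+|y|/\ell)^lg(y).$$
It follows that $\int|\Delta^Jg|=O((b/\ell)^J)=O(n^{-2})$. The same bounds show that, for large $n$, $g_1\ge g/2$ on $|x|\le\ell\log n$, and that $|g_1|$ has integral $O(n^{-2})$ outside this interval. Let $g_0$ be the normalized restriction of $g_1$ to the interval. □
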